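# The Approximation Threshold of Influence Maximization with $\varepsilon$-Almost Submodular Threshold Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization asks for $k$ seeds that activate as many nodes of a network as possible. We consider the general threshold model on $n$ nodes, of which $\ell$ have $\varepsilon$-almost submodular threshold functions and the rest have submodular ones. For $\ell\le n^\gamma$, Li, Chen, Sun and Zhang ruled out the ratio $1/n^{\gamma/c}$ with $c=\Theta(1/\varepsilon)$, unless P = NP. They also gave an algorithm with ratio $(1-1/e)(1-\varepsilon)^\ell$. We close this gap, including the leading constant. Let $\rho$ solve

$$\ln\frac1{1-\rho}+\frac{\ell}{k}\cdot\frac{\varepsilon\rho}{1-\rho+\varepsilon\rho}=1 .$$

For all fixed $\delta,\kappa>0$, the ratio $(1+\delta)\rho$ is NP-hard to achieve, for every efficiently computable choice of the parameters with $n^\kappa\le k\le n^{1-\kappa}$ and $\ell\le n^{1-\kappa}$. Conversely, given the $\ell$ nodes and their submodular bounds, a randomized polynomial-time algorithm always achieves $(1-\delta)\rho$ in expectation. In particular, the earlier hardness theorem holds for every $c>1$, whatever the fixed $\varepsilon>0$, and this exponent is optimal.

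## 1 Introduction

In the influence maximization problem of Kempe, Kleinberg and Tardos [1], one chooses $k$ seed nodes to maximize the expected size of a cascade. When all threshold functions are submodular, the problem is well understood. The influence spread is then submodular [2], the greedy algorithm achieves $1-1/e$ up to sampling error [3], and any better constant is NP-hard [1, 4].

Measured adoption curves can be slightly non-concave [5]. This led Li, Chen, Sun and Zhang [6] to let $\ell$ nodes have threshold functions that are only within a factor $1-\varepsilon$ of submodular. Their main theorem states that, for $\ell\le n^\gamma$, there is no $1/n^{\gamma/c}$-approximation unless P = NP, where $c=3+3/\log\frac2{2-\varepsilon}$. They also gave algorithms with ratios $(1-1/e)(1-\varepsilon)^\ell$ and, for $\ell<k$, $1-e^{-(k-\ell)/k}$. These bounds are far apart. The hardness exponent vanishes as $\varepsilon\to0$, while the first guarantee decays exponentially in $\ell$.

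In this paper we show that the approximation threshold is the number $\rho$ defined in the abstract. It satisfies

$$\frac{1-1/e}{1+\varepsilon\ell/k}\le\rho\le\frac1{1+\varepsilon\ell/k}.$$

We first prove that $(1+\delta)\rho$ is NP-hard to achieve when $k,\ell,\varepsilon$ are efficiently computable functions of $n$ with $n^\kappa\le k\le n^{1-\kappa}$ and $\ell\le n^{1-\kappa}$ (Theorem 1). We then achieve $(1-\delta)\rho$ in expectation for all parameter values, assuming as in [6] that the submodular bounds are part of the input (Theorem 6). Thus a constant ratio is attainable when $\varepsilon\ell=O(k)$. In the range of Theorem 1, it is NP-hard when $\varepsilon\ell/k\to\infty$.

In terms of $n$ alone, we replace the constant $c$ of [6] by any number greater than 1. This holds even on acyclic graphs whose non-submodular nodes have in-degree at most two. Without the degree restriction, no computable growing factor can be gained over $1/n^\gamma$ unless FPT = W[2] (Theorem 2). Every constant factor can be gained by a randomized algorithm (Corollary 7).

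**Related Work.** For arbitrary threshold functions, the ratio $1/n^{1-\delta}$ is NP-hard [1]. The closest work to ours besides [6] is by Schoenebeck and Tao [7]. They fix in advance any 2-quasi-submodular function $f$, give it to every node, and rule out the ratio $1/n^{\tau}$ for some $\tau>0$ depending on $f$. Our reductions, like that of [6], choose their threshold functions, so they say nothing about a prescribed $f$. Horel and Singer [8] study the query complexity of maximizing an objective that is itself approximately submodular. Optimizing a submodular bound in place of the true spread is the sandwich strategy of Lu, Chen and Lakshmanan [9], whose guarantee depends on the instance.

Several of our ingredients are borrowed. Feeding a Set Cover instance into an AND condition, and amplifying the outcome with pendant nodes, comes from [1, 6]. We use Feige's hardness of coverage [4] in the form proved by Ezra, Feldman and Schlesinger [10]. The ideas of seeding the non-submodular nodes and of rescaling their thresholds appear, separately, in Theorems 3 and 4 of [6]. We also use the greedy analysis of [3], a sampling inequality from [11], and pipage rounding [12, 13]. The new ingredients are the gadgets of Section 3, the inequality of Lemma 5, and the division of the budget that makes the two meet.

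## 2 Preliminaries

A set function $f$ is *monotone* if $A\subseteq B$ implies $f(A)\le f(B)$. It is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. A *threshold function* is a monotone set function with values in $[0,1]$ and $f(\emptyset)=0$.

**Definition 1** (General Threshold Model [1]). *Each node $v$ of a directed graph $G=(V,E)$ has a threshold function $f_v$ on its in-neighbors, and draws $\theta_v\in(0,1]$ uniformly and independently. The seeds start active. Any other node $v$ becomes permanently active once its set $A$ of active in-neighbors satisfies $f_v(A)\ge\theta_v$. The spread $\sigma(S)$ is the expected final number of active nodes for the seed set $S$.*

For fixed thresholds, the final active set is the smallest superset of $S$ that is closed under the activation rule. Hence it grows with $S$ and with the functions $f_v$, and it does not depend on the functions of the seeds. To *block* a node is to replace its function by zero.

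**Definition 2** ($\varepsilon$-Almost Submodular [6]). *For $\varepsilon\in(0,1]$, a threshold function $f$ is $\varepsilon$-almost submodular ($\varepsilon$-AS) if some submodular threshold function $\overline f$ satisfies $\underline f\le f\le\overline f$, where $\underline f=(1-\varepsilon)\overline f$.*

The definition in [6] allows any submodular upper bound $g$. This gives the same class. For $\varepsilon<1$, take $\overline f(A)=\min\{1,\min_{B\supseteq A}g(B)\}$, which can be evaluated by submodular minimization. For $\varepsilon=1$, every threshold function qualifies, with $\overline f(A)=\min\{1,|A|\}$.

**Definition 3** ($\varepsilon$-ASIM [6]). *The input is a threshold model on $n$ nodes, a budget $1\le k\le n$, and a set $V_e$ of $\ell$ nodes with $\varepsilon$-AS functions. All other nodes have submodular functions. The goal is to find $S$ with $|S|\le k$ maximizing $\sigma(S)$. The maximum is denoted $\mathrm{OPT}$. The graph is $(\gamma,\varepsilon)$-almost submodular if $\ell\le n^\gamma$.*

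Algorithms know $\varepsilon$ and can evaluate all $f_v$, as well as $\overline f_v$ for $v\in V_e$. In our hard instances these functions are given by explicit formulas. For $v\notin V_e$ we put $\underline f_v=\overline f_v=f_v$. The spreads under $\{\underline f_v\}$ and $\{\overline f_v\}$ are denoted $\underline\sigma$ and $\overline\sigma$, so $\underline\sigma\le\sigma\le\overline\sigma$.

**Definition 4** (Threshold Ratio). *Let $p_\varepsilon(q)=\dfrac{\varepsilon q}{1-q+\varepsilon q}$. We write $\rho=\rho(\varepsilon,\ell/k)$ for the solution in $(0,1-1/e]$ of*

$$\ln\frac1{1-\rho}+\frac\ell k\,p_\varepsilon(\rho)=1. \tag{1}$$

The left side is continuous and strictly increasing, vanishes at 0, and is at least 1 at $1-1/e$. So $\rho$ is well defined. Throughout, $\lambda=\varepsilon\ell/k$. We have

$$\max\Big\{\frac1{2+\lambda},\ \frac{1-1/e}{1+\lambda}\Big\}\le\rho\le\frac1{1+\lambda}. \tag{2}$$

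For the upper bound, insert $p_\varepsilon(\rho)\ge\varepsilon\rho$ and $\ln\frac1{1-\rho}\ge\rho$ into (1). For the two lower bounds, insert $p_\varepsilon(\rho)\le\frac{\varepsilon\rho}{1-\rho}$ together with $\ln\frac1{1-\rho}\le\frac\rho{1-\rho}$ or $\ln\frac1{1-\rho}\le\frac1{e(1-\rho)}$, respectively.

We use four known results.

* **(F1)** [2] If all threshold functions are submodular, then the spread is monotone and submodular.
* **(F2)** [1] Suppose $f_v(A)=\sum_{u\in A}b_{uv}$ for all $v$. Let each $v$ independently keep at most one incoming edge, choosing $(u,v)$ with probability $b_{uv}$. The final active set has the same distribution as the set reachable from the seeds along kept edges.
* **(F3)** [11] If $g$ is submodular and $R\subseteq T$ contains each element of $T$ independently with probability $q$, then $\mathbb E\,g(R)\ge(1-q)g(\emptyset)+q\,g(T)$.
* **(F4)** [10, Proposition 3.2], extending [4]. For every $\eta\in(0,1/e)$, given a set system and an integer $k_0$, it is NP-hard to distinguish the following cases. YES: some $k_0$ sets cover the universe. NO: for every $j$, any $j$ sets cover at most a fraction $1-e^{-j/k_0}+\eta$ of it.

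In [10], the NO condition is stated for $j/k_0$ up to an arbitrary constant. The form above follows because the condition is vacuous for $j/k_0\ge\ln(1/\eta)$.

## 3 Inapproximability of $\varepsilon$-ASIM

Our main hardness result shows that $\rho$ cannot be improved by any constant factor.

**Theorem 1.** *Fix $\delta,\kappa\in(0,1)$. Let the integers $k(n),\ell(n)$ and the rational $\varepsilon(n)\in(0,1]$ be computable in time polynomial in $n$, with $n^\kappa\le k(n)\le n^{1-\kappa}$ and $0\le\ell(n)\le n^{1-\kappa}$ for large $n$. Consider the instances with $n$ nodes, budget $k(n)$, $\varepsilon=\varepsilon(n)$ and $|V_e|\le\ell(n)$. Unless P = NP, no polynomial-time algorithm has ratio*

$$(1+\delta)\,\rho\big(\varepsilon(n),\,\ell(n)/k(n)\big)$$

*on these instances for all large $n$.*

When the budget is unrestricted, we obtain the following bounds in terms of $n$.

**Theorem 2.** *Fix rationals $\varepsilon\in(0,1]$ and $\gamma\in(0,1)$, and consider polynomial-time algorithms for $(\gamma,\varepsilon)$-almost submodular graphs.*

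*(a) Unless P = NP, none has ratio $1/n^{\gamma-\delta}$ for any fixed $\delta>0$. This holds even on acyclic graphs in which all nodes of $V_e$ have in-degree at most two.*

*(b) Unless FPT = W[2], none has ratio $\omega(n)/n^\gamma$ for any computable, nondecreasing, unbounded $\omega:\mathbb N\to\mathbb N$. This holds even on acyclic graphs.*

Part (a) extends to real $\varepsilon,\gamma$ by lowering them slightly. Both theorems also cover randomized algorithms with a guarantee in expectation. The assumptions then become NP ≠ RP and, for Theorem 2(b), that Set Cover has no randomized fixed-parameter algorithm. We analyze the gadgets here and set the parameters in Appendices A and B.

The reduction of [6] builds each AND gate from a large binary tree, and the size of these trees causes the loss in the exponent. We instead let a single covering condition control all the non-submodular nodes. If the condition holds, they pass influence on without loss. If it fails, they lose influence repeatedly along every long path.

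**The cover part.** Let $(U,\mathcal C)$ be a set system in which every element lies in some set. Each set becomes a node without in-neighbors. Each element becomes a node whose in-neighbors are the sets containing it, with function $\min\{1,|A|\}$. Put $n_C=|U|+|\mathcal C|$.

A *leaf* of a node $v$ has $v$ as its only neighbor, through an edge from $v$, and has function $|A|$. It becomes active whenever $v$ does.

A seed set is *normal* if it contains no leaves and no element nodes. We can make any seed set normal by replacing each leaf with its parent, and then each element with a set containing it. This neither increases its size nor decreases its spread. For normal $S$, let $\mathcal C(S)$ be the set nodes in $S$. The elements that become active are exactly those covered by $\mathcal C(S)$.

**Wires.** A *gated node* $v$ has a control set $U_v\subseteq U$ of in-neighbors, and a linear threshold function $b_v$ that depends only on its other in-neighbors. Its function is

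$$f_v(A)=\begin{cases}b_v(A)&\text{if }U_v\subseteq A,\\(1-\varepsilon)\,b_v(A)&\text{otherwise.}\end{cases}$$

This function is monotone and $\varepsilon$-AS, with $\overline f_v=b_v$. A *wire* of length $h$ is a path $v_1\to\dots\to v_h$ of gated nodes with $b_{v_i}(A)=|A\cap\{v_{i-1}\}|$ for $i\ge2$. We call $v_1$ its *head* and $v_h$ its *tail*.

**The path instance.** Take the cover part and one wire of length $\ell$ with $b_{v_1}=0$. Suppose $W=\lfloor(n-n_C)/\ell\rfloor\ge1$. Give every wire node $W-1$ leaves, and add isolated nodes to reach $n$ nodes in total. We use two choices of control sets.

* Under *full control*, $U_{v_i}=U$ for all $i$, and we put $d=1$.
* Under *cyclic control*, we write $U=\{u_0,\dots,u_{d-1}\}$ with $d=|U|$, and $U_{v_i}=\{u_{i\bmod d}\}$.

The graph is acyclic. Under cyclic control, every gated node has in-degree at most two.

**Lemma 3.** *In the path instance, suppose $U$ has a cover by at most $k-1$ sets. Let $S$ be normal with $|S|\le k$. If $\mathcal C(S)$ is not a cover by at most $k-1$ sets, then*

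$$\frac{\sigma(S)}{\mathrm{OPT}}\le\frac{kd}{\varepsilon\ell}+\frac{n_C+k}{W\ell}.$$

*Proof.* Seeding a cover and $v_1$ activates the whole wire, so $\mathrm{OPT}\ge W\ell$.

If $|\mathcal C(S)|=k$, the wire contains no seed and stays inactive. Otherwise some element is never active. Call a wire node *damped* if its control set contains this element. Any $d$ consecutive wire nodes include a damped one.

Every active wire node has the form $v_{i+t}$, where $t\ge0$ and $v_i$ is the nearest seed at or before it. All damped nodes among $v_{i+1},\dots,v_{i+t}$ must then have threshold at most $1-\varepsilon$. For given $i$ and $t$, this has probability at most $(1-\varepsilon)^{\lfloor t/d\rfloor}$. Summing over $t$ and over the seeds, the expected number of active wire nodes is at most $kd/\varepsilon$.

Adding the leaves, the cover part and any isolated seeds gives $\sigma(S)\le Wkd/\varepsilon+n_C+k$. ∎

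Lemma 3 gives the right constant only for large $\lambda$. On a path, evenly spaced seeds do better than random ones. The next gadget removes this advantage.

**The mixer.** Take $M$ wires of length $h$, with tails $t_1,\dots,t_M$ and with all control sets equal to $U$. The head of wire $i$ receives an edge from every other tail, and its linear function is

$$b(A)=\frac{|A\cap\{t_j:j\ne i\}|}{M}.$$

Let $\mu(S)$ be the expected fraction of active tails, and put $\varepsilon'=1-(1-\varepsilon)^h$.

**Lemma 4.** *Let $S$ be a normal seed set.*

*(i) If $\mathcal C(S)$ covers $U$ and $S$ contains $\min\{s,M\}$ tails, where $s\ge1$, then $\mu(S)\ge1-M/s^2$.*

*(ii) If $\mathcal C(S)$ does not cover $U$ and $S$ has $x$ nodes in the mixer, then*

$$\mu(S)\le\frac{x}{\varepsilon'M+(1-\varepsilon')x}.$$

*Proof.* (i) We may assume $s<M$. All elements become active, so the mixer behaves as a linear model with functions $b_v$, and (F2) applies. Every wire edge is kept. The head of wire $i$ keeps the edge from $t_{\pi(i)}$, where the $\pi(i)$ are independent and uniform in $\{1,\dots,M\}$. Here $\pi(i)=i$ means that no edge is kept.

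The tail $t_i$ is reached if the sequence $i,\pi(i),\pi(\pi(i)),\dots$ contains the index of a seeded tail. Suppose it does not, and that its first repetition occurs at step $j\ge1$. Then the first $j-1$ steps avoid the $s$ seeded indices, and step $j$ lands on one of the $j$ indices already visited. Each of these steps reveals a new value of $\pi$. So $t_i$ stays inactive with probability at most

$$\sum_{j\ge1}\Big(1-\frac sM\Big)^{j-1}\frac jM=\frac M{s^2}.$$

(ii) Now every gated node behaves as if its function were $(1-\varepsilon)b_v$. Consider a wire $i$ without seeds. Run a second process with the same thresholds, but with the head of wire $i$ blocked. Let $Z_i$ be its final number of active tails. Then $Z_i$ is independent of the thresholds on wire $i$, and $\mathbb EZ_i\le M\mu(S)$.

The two processes agree until that head becomes active. So $t_i$ can become active in the original process only if the head has threshold at most $(1-\varepsilon)Z_i/M$ and the other $h-1$ nodes of the wire have thresholds at most $1-\varepsilon$. Therefore

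$$\Pr[t_i\text{ is active}]\le(1-\varepsilon')\,\mu(S).$$

If $x'\le x$ wires contain seeds, summing over the wires gives

$$M\mu(S)\le x'+(M-x')(1-\varepsilon')\,\mu(S).$$

This rearranges to the claimed bound with $x'$ in place of $x$, and that bound is increasing in $x'$. ∎

For bounded $\lambda$, the proof of Theorem 1 attaches leaves both to the elements and to the tails of a mixer. An optimal solution spends almost all its seeds on a cover, after which a few more seeds activate almost the whole mixer. An efficient algorithm must pay for the two parts separately. To reach a fraction $\rho$ of each, it needs about $k\ln\frac1{1-\rho}$ seeds in the cover part and $\ell p_\varepsilon(\rho)$ seeds in the mixer. Equation (1) says that these costs add up to $k$. We choose the numbers of leaves so that no other division of the budget does better.

## 4 Approximation Algorithms

We now match Theorem 1. We first show how random seeds in $V_e$ compensate for replacing each threshold function by its lower bound. We then combine these seeds with a greedy selection.

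### 4.1 Random Seeding of Non-submodular Nodes

**Lemma 5.** *Let $q\in(0,1)$, and let $R\subseteq V_e$ contain each node of $V_e$ independently with probability $p=p_\varepsilon(q)$. For every $S\subseteq V$,*

$$(1-q)\,\mathbb E\,\underline\sigma(R)+q\,\mathbb E\,\underline\sigma(R\cup S)\ \ge\ q\,\overline\sigma(S).$$

*Proof.* For $T\subseteq V_e$, let $\sigma_T$ be the spread under $\{\overline f_v\}$ with the nodes of $T$ blocked. By (F1), $\sigma_T$ is monotone and submodular. Also $\sigma_T(\emptyset)=0$.

In the model with functions $\{\underline f_v\}$, let $B=\{v\in V_e:\theta_v>1-\varepsilon\}$. This set contains each node of $V_e$ independently with probability $\varepsilon$. A node of $B$ is never active unless it is a seed. Given $B$, a node $v\in V_e\setminus B$ compares $\overline f_v$ with $\theta_v/(1-\varepsilon)$, and these rescaled thresholds are independent and uniform in $(0,1]$. Hence

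$$\underline\sigma(A)=\mathbb E_B\,\sigma_B(A)\quad\text{for every }A\subseteq V.$$

Draw $R$ independently of $B$, and put $T=B\cup R$. Blocking a seed has no effect, so $\sigma_B(R\cup A)=\sigma_T(R\cup A)$ for every $A$. Given $T$, each node of $T$ belongs to $R$ independently with probability

$$\frac p{p+(1-p)\varepsilon}=q.$$

Fix $T$ and write $g=\sigma_T$. Applying (F3) to $g$ and to $g(S\cup\cdot)$ gives

$$
\begin{aligned}
&(1-q)\,\mathbb E[g(R)\mid T]+q\,\mathbb E[g(R\cup S)\mid T]\\
&\qquad\ge q(1-q)\big(g(T)+g(S)\big)+q^2g(S\cup T)\\
&\qquad\ge q\,g(S\cup T).
\end{aligned}
$$

The last step uses $g(T)+g(S)\ge g(S\cup T)$. With seed set $S\cup T$, every blocked node is a seed. So $g(S\cup T)=\overline\sigma(S\cup T)\ge\overline\sigma(S)$. Averaging over $T$ proves the lemma. ∎

### 4.2 An Optimal Approximation Algorithm for $\varepsilon$-ASIM

With $R$ as in Lemma 5, define $H(A)=\mathbb E\,\underline\sigma(R\cup A)$. By (F1), $H$ is monotone and submodular. The left side of Lemma 5 equals $(1-q)H(\emptyset)+qH(S)$. For $|S|\le k$, this is the value that the greedy algorithm on $H$ guarantees after $k\ln\frac1{1-q}$ steps.

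---

**Algorithm 1** Random seeding followed by greedy selection

**Input:** $G$, $V_e$, $\{\underline f_v\}$, $\varepsilon$, $k$, $\delta$

**Output:** a seed set $S$ with $|S|\le k$

1. Compute a rational $q\in[(1-\delta/3)\rho,\ \rho]$. Put $p=p_\varepsilon(q)$.
2. Write $k-p\ell=j+\phi$, with $j$ an integer and $0\le\phi<1$. Put $A_0=\emptyset$.
3. For $i=1,\dots,j+1$, choose $u_i\in V$ maximizing a sampled estimate of $H(A_{i-1}\cup\{u_i\})$, and put $A_i=A_{i-1}\cup\{u_i\}$.
4. Let $X$ be $R\cup A_j$, with $u_{j+1}$ added independently with probability $\phi$. Compute $z_v=\Pr[v\in X]$ for all $v$.
5. Return the set $S$ obtained from $z$ by randomized pipage rounding.

---

**Theorem 6.** *For every instance of $\varepsilon$-ASIM with given bounds $\{\underline f_v\}$, and every $\delta\in(0,1)$, Algorithm 1 runs in time polynomial in the input size and $1/\delta$. It returns at most $k$ seeds, and*

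$$\mathbb E\,\sigma(S)\ \ge\ \mathbb E\,\underline\sigma(S)\ \ge\ (1-\delta)\,\rho(\varepsilon,\ell/k)\,\mathrm{OPT}.$$

*Proof.* By (2), $\rho\ge1/(n+2)$, so $q$ can be found by bisection in polynomial time. Since $q\le\rho$, equation (1) gives

$$j+\phi=k-p\ell\ge k\ln\frac1{1-q}. \tag{3}$$

Put $\xi=\delta q/12$. Each simulation of the process returns a number in $[0,n]$. By Hoeffding's inequality and a union bound, polynomially many fresh simulations make all estimates in step 3 accurate to within $\xi$, with probability at least $1-\delta/3$. Fix an outcome of step 3 in which this happens.

Let $S^*$ be optimal for $\sigma$, and put $\Delta_i=H(S^*)-H(A_i)$. Note that $\Delta_0\ge0$. By monotonicity and submodularity, some node increases $H(A_{i-1})$ by at least $\Delta_{i-1}/k$. Hence $\Delta_i\le(1-1/k)\Delta_{i-1}+2\xi$. Using (3) and $j+1\le2k$, we get

$$(1-\phi)\Delta_j+\phi\Delta_{j+1}\le\Big(1-\frac1k\Big)^j\Big(1-\frac\phi k\Big)\Delta_0+4k\xi\le(1-q)\Delta_0+4k\xi.$$

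Lemma 5 and $\overline\sigma(S^*)\ge\mathrm{OPT}\ge k$ now give

$$
\begin{aligned}
\mathbb E\,\underline\sigma(X)&=(1-\phi)H(A_j)+\phi H(A_{j+1})\\
&\ge(1-q)H(\emptyset)+qH(S^*)-4k\xi\\
&\ge(1-\delta/3)\,q\,\mathrm{OPT}.
\end{aligned}
$$

It remains to round. The events $v\in X$ are independent, so $\mathbb E\,\underline\sigma(X)=F(z)$, where $F$ is the multilinear extension of $\underline\sigma$. Moreover, $\sum_vz_v\le p\ell+j+\phi=k$.

We recall the rounding of [12, 13]. While two coordinates $z_u,z_v$ are fractional, consider the maximal segment through $z$ in $[0,1]^V$ along which only these two change and their sum is fixed. Move to one of its endpoints at random, preserving the mean of $z$. Submodularity makes $F$ convex on the segment, so $\mathbb EF$ does not decrease. Each move makes another coordinate integral. If one fractional coordinate remains, round it at random with the same mean. This preserves $\mathbb EF$ by multilinearity.

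The resulting set has at most $\lceil\sum_vz_v\rceil\le k$ elements. Accounting for the failure probability of the estimates and for the choice of $q$,

$$\mathbb E\,\underline\sigma(S)\ge(1-\delta/3)^3\rho\,\mathrm{OPT}\ge(1-\delta)\rho\,\mathrm{OPT}.\qquad∎$$

The ratio $\rho$ dominates both guarantees of [6]. By (2), $\rho\ge(1-1/e)/(1+\varepsilon\ell)\ge(1-1/e)(1-\varepsilon)^\ell$. Since $p_\varepsilon\le1$, equation (1) gives $\rho\ge1-e^{-(k-\ell)/k}$. For example, one experiment in [6] has $\varepsilon=0.2$, $\ell=3000$ and $k=100$. There the earlier guarantee is below $10^{-290}$, whereas $\rho\ge1/8$.

Letting $\delta\to0$ also shows that $\max_{|S|\le k}\underline\sigma(S)\ge\rho\,\mathrm{OPT}$. So the algorithm Galg-L of [6], which runs greedy on $\underline\sigma$, already has ratio $(1-1/e)\rho$ up to sampling error.

Finally, we match Theorem 2.

**Corollary 7.** *For all fixed $C>0$ and $\gamma\in(0,1)$, some randomized polynomial-time algorithm for $\varepsilon$-ASIM has expected ratio at least $C/n^\gamma$ on all sufficiently large $(\gamma,\varepsilon)$-almost submodular graphs.*

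*Proof.* If $k<8C$, estimate the spread of every seed set by simulation and return the best one. This achieves ratio $1/2$ in polynomial time. Otherwise apply Theorem 6 with $\delta=1/2$. By (2), the ratio is at least $1/\big(4+n^\gamma/(4C)\big)$, which exceeds $C/n^\gamma$ for large $n$. ∎

## 5 Conclusion and Future Work

For $n^\kappa\le k\le n^{1-\kappa}$ and $\ell\le n^{1-\kappa}$, and assuming NP ≠ RP, the approximation threshold of $\varepsilon$-ASIM with known submodular bounds is the solution $\rho$ of (1). It tends to $1-1/e$ as $\varepsilon\ell/k\to0$, and it is asymptotic to $k/(\varepsilon\ell)$ as $\varepsilon\ell/k\to\infty$. The case $\varepsilon=1$ gives the threshold for $\ell$ arbitrary non-submodular nodes.

The gated nodes in Theorem 1 have large in-degree. Theorem 2(a) shows that in-degree two suffices for the optimal exponent, but we do not know the optimal constant under a degree bound. It would also be useful to know how much of the gain from small $\varepsilon$ survives when the submodular bounds are not supplied.

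## Supplementary Material

## A Proof of Theorem 1

*Proof.* We may assume that $\delta$ is rational. Put $\Lambda=10/\delta$ and $\eta=\delta^2/400$.

Take an instance of (F4) with parameter $\eta$, budget $k_0$, and $N$ sets and elements in total. We may assume that $k_0\le N$ and that every element lies in some set. We may also assume that $N$ exceeds any required constant, since smaller instances can be solved directly.

Put $n=N^{\lceil2/\kappa\rceil}$, and let $k,\ell,\varepsilon$ be the prescribed values at $n$. Then

$$N^2\le k\le n/N^2,\qquad\ell\le n/N^2.$$

Let $s=\lceil\eta k\rceil$, $m=\lfloor(k-s)/k_0\rfloor$ and $K=mk_0$. For large $N$ we have $(1-2\eta)k\le K\le k-s$. Let $(U,\mathcal C)$ be the disjoint union of $m$ copies of the given system. Its cover part has $n_C=mN\le kN\le n/N$ nodes.

In the YES case, $K$ sets cover $U$. For the NO case, write $\chi(j)=1-e^{-j/k}$. Apply (F4) to each copy and use concavity. This shows that any $j$ sets cover a fraction of $U$ that is at most

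$$1-e^{-j/K}+\eta\ \le\ \chi(j)+e^{-j/k}\,\frac jk\Big(\frac kK-1\Big)+\eta\ \le\ \chi(j)+3\eta. \tag{4}$$

For a normal seed set $S$ with $|S|\le k$, let $\nu(S)$ be the fraction of $U$ covered by $\mathcal C(S)$. Call $S$ *poor* if

$$\nu(S)\le\chi(|\mathcal C(S)|)+4\eta.$$

A poor set leaves some element uncovered, because $1-1/e+4\eta<1$.

We will construct, in polynomial time, an instance with $n$ nodes and at most $\ell$ gated nodes such that

$$\text{in the YES case, every poor }S\text{ satisfies }\ \sigma(S)\le(1+\delta/2)\,\rho\,\mathrm{OPT}. \tag{5}$$

This suffices. Run the assumed algorithm and make its output normal. In the YES case the result is not poor, whereas in the NO case it obeys (4). Computing $\nu(S)-\chi(|\mathcal C(S)|)$ to within $\eta/3$ therefore distinguishes the cases. No evaluation of $\sigma$ is needed.

The construction depends on $\lambda=\varepsilon\ell/k$.

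**Case 1: $\lambda>\Lambda$.** Use the path instance with full control. Here $W\ge N^2-N$ and $K\le k-1$. In the YES case, Lemma 3 and (2) show that every poor $S$ satisfies

$$\frac{\sigma(S)}{\mathrm{OPT}}\le\frac1\lambda\Big(1+\frac{N+1}{N^2-N}\Big)\le\frac{1+\eta}\lambda\le(1+\eta)\Big(1+\frac2\Lambda\Big)\rho\le\Big(1+\frac\delta2\Big)\rho.$$

**Case 2: $1/k\le\lambda\le\Lambda$.** Use a mixer with $h=\lceil\eta/\varepsilon\rceil$ and $M=\lfloor\ell/h\rfloor$. Since $\varepsilon\ell\ge1$, we have $h\le\ell$, so $M\ge1$. Also $M\le\varepsilon\ell/\eta\le\Lambda k/\eta$. For large $N$ this gives

$$M/s^2\le\Lambda/(\eta^3k)\le\eta. \tag{6}$$

We first simplify Lemma 4(ii). Since $(h-1)\varepsilon<\eta$, we have $(1-\varepsilon)^i\ge1-\eta$ for $0\le i<h$. Hence $1-\varepsilon'\ge(1-\eta)(1-\varepsilon)$, and

$$\varepsilon'M=\varepsilon M\sum_{i=0}^{h-1}(1-\varepsilon)^i\ge(1-\eta)\,\varepsilon hM\ge(1-\eta)(\varepsilon\ell-\eta)\ge(1-\eta)^2\varepsilon\ell.$$

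Define

$$\psi(x)=\frac x{\varepsilon\ell+(1-\varepsilon)x}.$$

For a poor set with $x$ nodes in the mixer, Lemma 4(ii) gives $(1-\eta)^2\mu(S)\le\psi(x)$. Such a set has at most $k-x$ set nodes. Since $\mu(S)\le1$, we conclude that

$$\mu(S)\le\psi(x)+2\eta,\qquad\nu(S)\le\chi(k-x)+4\eta. \tag{7}$$

Next we choose the relative weight of the two parts. Put $x^*=\ell p_\varepsilon(\rho)$ and $D=1-\rho+\varepsilon\rho$. By (1), $k-x^*=k\ln\frac1{1-\rho}$, so $0<x^*<k$. We also have $\varepsilon\ell+(1-\varepsilon)x^*=\varepsilon\ell/D$. It follows that

$$\psi(x^*)=\chi(k-x^*)=\rho,\qquad\psi'(x^*)=\frac{D^2}{\lambda k},\qquad\chi'(k-x^*)=\frac{1-\rho}k.$$

Set

$$w=\frac{\lambda(1-\rho)}{\lambda(1-\rho)+D^2}.$$

The function $w\psi(x)+(1-w)\chi(k-x)$ is concave on $[0,k]$, and its derivative vanishes at $x^*$. Therefore

$$w\psi(x)+(1-w)\chi(k-x)\le\rho\qquad(0\le x\le k). \tag{8}$$

Compute a rational $\tilde w\in[0,1]$ with $|\tilde w-w|\le\eta$. This needs $\rho$ only to constant precision, because $D\ge1/e$ and $\lambda\le\Lambda$.

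The cover part and the mixer together have $n_0\le2n/N$ nodes. Put $L=n-n_0$. Give each tail $\lfloor\tilde wL/M\rfloor$ leaves and each element $\lfloor(1-\tilde w)L/|U|\rfloor$ leaves. Then add isolated nodes to reach $n$ nodes. At most $M+|U|\le n_0$ of them are needed.

For every normal $S$, the spread differs from $n\big(\tilde w\mu(S)+(1-\tilde w)\nu(S)\big)$ by at most $2n_0$. So for large $N$,

$$\Big|\frac{\sigma(S)}n-w\mu(S)-(1-w)\nu(S)\Big|\le2\eta. \tag{9}$$

In the YES case, seed a cover of size $K$ and $\min\{s,M\}$ tails. Lemma 4(i), (6) and (9) give $\mathrm{OPT}\ge(1-3\eta)n$. By (7), (8) and (9), every poor set has $\sigma(S)\le(\rho+6\eta)n$.

**Case 3: $\lambda<1/k$.** Use the construction of Case 2 without the mixer, and with $w=\tilde w=0$. Then (9) holds without the $\mu$ term, so $\mathrm{OPT}\ge(1-2\eta)n$ in the YES case. By (2), $1-1/e\le\rho+\lambda\le\rho+\eta$. Hence every poor set has

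$$\sigma(S)\le(1-1/e+6\eta)n\le(\rho+7\eta)n.$$

In Cases 2 and 3, (2) gives $\rho\ge1/(2+\Lambda)\ge\delta/12$. So in the YES case every poor set satisfies

$$\frac{\sigma(S)}{\mathrm{OPT}}\le\frac{\rho+7\eta}{1-3\eta}\le\frac{1+84\eta/\delta}{1-3\eta}\,\rho\le\Big(1+\frac\delta2\Big)\rho.$$

This proves (5), and with it the theorem.

Finally, suppose the algorithm is randomized with expected ratio $(1+\delta)\rho$. By (5) and $\sigma\le\mathrm{OPT}$, in the YES case its normalized output fails to be poor with probability at least $\delta\rho/2\ge\delta/(2n+4)$. In the NO case every output obeys (4). Polynomially many repetitions therefore give NP = RP. ∎

## B Proof of Theorem 2

*Proof.* Set Cover asks whether $U$ can be covered by at most $k_0$ sets of $\mathcal C$. It is NP-complete, and it is W[2]-complete with parameter $k_0$ [14]. Let $N=|U|+|\mathcal C|$. We may assume that $k_0<N$, that $N\ge12/\varepsilon$, and that every element lies in some set.

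Put $k=k_0+1$. For an integer $n\ge N^{\lceil2/(1-\gamma)\rceil}$ chosen below, build the path instance with $\ell=\lfloor n^\gamma\rfloor$. Then $\ell\ge n^\gamma/2$, $W\ge N$ and $n_C+k\le2N$.

Suppose a cover by at most $k_0$ sets exists. By Lemma 3, for every normal $S$ with $|S|\le k$, either $\mathcal C(S)$ is such a cover or

$$\frac{\sigma(S)}{\mathrm{OPT}}\le\frac{kd/\varepsilon+2}{\ell}\le\frac{6kd}{\varepsilon n^\gamma}. \tag{10}$$

In each part we make the right side of (10) at most half the assumed ratio. The normalized output of the algorithm then contains a cover by at most $k_0$ sets whenever one exists, and this can be checked directly.

(a) Use cyclic control, and take $n=N^a$ for a fixed integer $a\ge\max\{3/\delta,\ 2/(1-\gamma)\}$. Since $k,d\le N$,

$$6kd/\varepsilon\le N^3/2\le n^\delta/2.$$

So Set Cover is decided in polynomial time. The graph is acyclic, and its gated nodes have in-degree at most two.

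(b) Use full control, so that $d=1$. Let $n_1$ be the least integer with $\omega(n_1)\ge12k/\varepsilon$. It is a computable function of $k_0$. Take $n=\max\{n_1,\ N^{\lceil2/(1-\gamma)\rceil}\}$. Then $6k/\varepsilon\le\omega(n)/2$. The total running time is at most a computable function of $k_0$ times a fixed polynomial in $N$, so FPT = W[2].

If the algorithm is randomized with expected ratio $\alpha$, the factor-two margin shows that it finds a cover with probability at least $\alpha/2\ge1/(2n)$ whenever one exists. Repetition gives the randomized versions of both parts. ∎
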